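# A SHORT PROOF THAT FOURIER SPARSITY IS TESTABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gopalan, O'Donnell, Servedio, Shpilka and Wimmer proved that $\mathrm{poly}(s,1/\epsilon)$ nonadaptive queries suffice to test whether a Boolean function has at most $s$ nonzero Fourier coefficients, and that $\Omega(\sqrt s)$ queries are necessary. We give a short, self-contained proof of their theorem. The test samples a matrix $(f(x_i+y_j))$ and accepts if its rank is at most $s$. The analysis consists of a plurality vote and an exchange of two sums, and it never estimates a Fourier coefficient.

The test has one-sided error, makes $O(s^6+s^2/\epsilon^2)$ queries, and works over every finite abelian group. A two-sided variant makes $O(s^2\log^2(2s)+1/\epsilon)$ queries.

**Key words.** Property testing, Fourier sparsity, matrix rank, self-correction

**AMS subject classifications.** 68W20, 06E30, 42C10

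## 1. Introduction

The linearity test of Blum, Luby and Rubinfeld [BLR93] recognizes functions that consist of a single character. Its original analysis is elementary: correct the function by a plurality vote, and check that the result is linear. Gopalan et al. [GOS+11] showed that Boolean functions made of $s$ characters are also testable, using a substantially longer analysis of the Fourier spectrum. In this paper we show that a plurality vote suffices for their theorem as well.

### 1.1. The Fourier spectrum and sparsity

Let $G$ be a finite abelian group. The case treated in [GOS+11] is $G=\mathbb F_2^n$, where subtraction and addition coincide. A function $h:G\to\mathbb R$ expands uniquely in the characters of $G$ as $h=\sum_\chi \hat h(\chi)\chi$.

**Definition 1.1.** The *sparsity* $\mathrm{spar}(h)$ is the number of characters $\chi$ with $\hat h(\chi)\ne0$. We call $h$ *$s$-sparse* if $\mathrm{spar}(h)\le s$, and *Boolean* if its values lie in $\{-1,1\}$.

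### 1.2. Results and techniques

We reprove the main theorem of [GOS+11], stated there as Theorem 1.3. Their separate results on Fourier dimension are not treated here.

**Theorem 1.2 [Testing $s$-sparsity – informal].** *For Boolean functions on $\mathbb F_2^n$, being $s$-sparse can be $\epsilon$-tested with $\mathrm{poly}(s,1/\epsilon)$ nonadaptive queries. For $\epsilon=0.49$, even adaptive testers need $\Omega(\sqrt s)$ queries.*

The precise upper bound in [GOS+11, Theorem 4.1] is $O(s^{14}\log s+s^6\log s/\epsilon^2)$, with two-sided error. Our Theorem 4.1 gives $O(s^6+s^2/\epsilon^2)$, with one-sided error.

**Earlier proofs.** The tester of [GOS+11] hashes the spectrum into random cosets and estimates the weight of each. Its analysis first shows that an accepted function is concentrated on $s$ coefficients. One structural theorem then shows that these coefficients are nearly *granular*, that is, close to multiples of $2^{-\lceil\log_2 s\rceil}$. A second shows that rounding them produces a Boolean function.

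Chakraborty et al. [CDD+24] extend this plan to abelian groups of exponent $\Delta$. They use algebraic number theory and make $\mathrm{poly}((2s)^{\varphi(\Delta)},1/\epsilon)$ queries. Over $\mathbb F_2^n$, Ghosh, Maitra and Roy [GMR26] reduce the dependence on $s$ to $\tilde O(s^4)$ by combining an implicit sampler with compressed sensing, and they raise the lower bound to $\Omega(s)$. (Our comparison with that paper rests on its announced results, not its full text.) The testers of [YZ20, GR25] address a different question, namely the $\ell_2$ distance to sparse real-valued functions.

**The present proof.** We use no hashing, weight estimation, granularity or sparse recovery. The sparsity of $f$ is the rank of the matrix $(f(x+y))$. If a random submatrix is likely to have rank at most $s$, then some formula
$$f(x+y)=\sum_{j\le s}c_j(y)f(x+b_j)$$
holds for most pairs $(x,y)$. The difficulty is that the right side need not be Boolean, or even a function of $x+y$. We let all pairs with sum $z$ vote on a value $F(z)$. Substituting the formula into itself shows that the outcome agrees with the formula on a large *product* set. This forces $F$ to be $s$-sparse, and the uncertainty principle then forces it to be Boolean.

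Several ingredients are borrowed, although we prove all that we use.

- The identity between rank and sparsity is standard; see [BC99]. Ranks of Hankel matrices detect sparse polynomials in [BT88, GJR10].
- Testing rank by growing a nonsingular submatrix is due to Krauthgamer and Sasson [KS03].
- Plurality correction and the exchange of sums follow [BLR93, RS96]. See also [Rub99] on robust functional equations.
- The uncertainty principle is classical [DS89]. Applying it to $F^2-1$ is due to Gur and Tamuz [GT13].
- The lower bound is the birthday argument of [BFNR08, GOS+11].

The step that we believe to be new is Theorem 3.2, which turns a rank test into a sparsity test.

**Organization of the paper.** Section 2 relates sparsity to rank, Section 3 proves the structural theorem, and Section 4 deduces the upper bound. Section 5, which is not needed for Theorem 1.2, reduces the number of queries to nearly quadratic in $s$. Section 6 proves the lower bound.

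## 2. Preliminaries

Throughout, $s\ge1$ is an integer, and random elements of $G$ are uniform and independent. Functions $f,g$ are *$\epsilon$-close* if $\Pr_x[f(x)\ne g(x)]\le\epsilon$, and *$\epsilon$-far* if this probability is at least $\epsilon$.

An *$\epsilon$-tester* for $s$-sparsity has query access to a Boolean function $f$. With probability at least $2/3$, it must accept if $f$ is $s$-sparse and reject if $f$ is $\epsilon$-far from every $s$-sparse Boolean function. Our testers achieve probability $3/4$, as does that of [GOS+11].

For $h:G\to\mathbb R$, let $M_h$ be the $G\times G$ matrix with entries $h(x+y)$.

**Fact 2.1.** $\mathrm{rank}(M_h)=\mathrm{spar}(h)$.

*Proof.* Since $h(x+y)=\sum_\chi\chi(x)\hat h(\chi)\chi(y)$, we have $M_h=U\,\mathrm{diag}(\hat h)\,U^{\mathsf T}$, where the character table $U=(\chi(x))_{x,\chi}$ is invertible. □

**Lemma 2.2.** *Let $h:G\to\mathbb R$ have sparsity $r$.*

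1. *If $h$ is not identically zero, then $\Pr_x[h(x)\ne0]\ge1/r$.*
2. *Deleting any $\alpha$ fraction of the rows and $\beta$ fraction of the columns of $M_h$ leaves rank at least $(1-\alpha-\beta)r$.*

*Proof.* For Part 1, take $r$ rows that span the row space. No column of $M_h$ is zero, so the supports of these rows cover $G$. Each of these supports is a translate of the support of $h$.

For Part 2, take a nonsingular $r\times r$ submatrix, with rows $a_i$ and columns $b_j$. For every $w$, the same submatrix appears in rows $a_i+w$ and columns $b_j-w$. On average over $w$, we delete $(\alpha+\beta)r$ of these $2r$ lines, and each deletion lowers its rank by at most one. □

## 3. A structural theorem about $s$-sparse functions

**Definition 3.1.** An *$s$-term formula* for $f$ is a function
$$R(x,y)=\sum_{j=1}^r c_j(y)\,f(x+b_j),$$
where $r\le s$, and the elements $b_j\in G$ and functions $c_j:G\to\mathbb R$ are arbitrary. A pair $(x,y)$ is an *error* if $R(x,y)\ne f(x+y)$.

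Viewed as a matrix, such an $R$ has rank at most $s$.

**Theorem 3.2.** *Let $f$ be Boolean and let $\delta\le 1/(20s^2)$. Suppose that some $s$-term formula for $f$ errs on at most a $\delta$ fraction of pairs. Then $f$ is $2\delta$-close to an $s$-sparse Boolean function.*

*Proof.* Let $R$ be the formula, and put
$$d(z)=\Pr_w[(z-w,w)\text{ is an error}],\qquad u(x)=\sum_{j}d(x+b_j),\qquad v(y)=s\Pr_x[(x,y)\text{ is an error}].$$
These functions have means at most $\delta$, $s\delta$ and $s\delta$. By Markov's inequality,
$$\Pr[d\ge\tfrac12]\le\frac1{10s^2},\qquad \Pr[u\ge\tfrac14]\le\frac1{5s},\qquad \Pr[v\ge\tfrac14]\le\frac1{5s}.\tag{3.1}$$
Define $F(z)\in\mathbb R$ to be a most frequent value of $R(z-w,w)$ as $w$ ranges over $G$.

*$F$ is close to $f$.* If $d(z)<1/2$, then $f(z)$ wins the vote. Hence $\Pr[F\ne f]\le\Pr[d\ge\frac12]\le2\delta$.

*$F$ is $s$-sparse.* For all $x,y,w$ we have
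$$\sum_j c_j(y)\,R(x+b_j-w,\;w)\;=\;\sum_k c_k(w)\,R(x+b_k-w,\;y),\tag{3.2}$$
because both sides expand to $\sum_{j,k}c_j(y)c_k(w)f(x+b_j+b_k-w)$. Fix $x,y$ and choose $w$ at random.

Except with probability at most $u(x)$, none of the pairs on the left is an error, and then the left side equals
$$\sum_jc_j(y)f(x+b_j)=R(x,y).$$
Except with probability at most $v(y)$, none of the pairs on the right is an error, and then the right side equals
$$\sum_kc_k(w)f(x+y-w+b_k)=R(x+y-w,w).$$
So if $u(x)<1/4$ and $v(y)<1/4$, the value $R(x,y)$ receives more than half of the votes at $x+y$, and $F(x+y)=R(x,y)$.

By (3.1), the matrices $M_F$ and $R$ therefore coincide once we delete at most a $1/(5s)$ fraction of the rows and of the columns. Lemma 2.2(2) gives $(1-\frac2{5s})\,\mathrm{spar}(F)\le s$. Since $(1-\frac2{5s})(s+1)>s$, we conclude that $\mathrm{spar}(F)\le s$.

*$F$ is Boolean.* A product of characters is a character, so $F^2-1$ has sparsity at most $s^2+1$. It vanishes wherever $F=f$, so by (3.1) it is nonzero on at most a $1/(10s^2)$ fraction of $G$. By Lemma 2.2(1), it is identically zero. □

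**Remark 3.3.** The proof shows that (3.1) alone yields an $s$-sparse Boolean $F$ with $\Pr[F\ne f]\le\Pr[d\ge\frac12]$. We use this form only in Section 5.

## 4. Testing $s$-sparsity

> **Algorithm Test-Rank**
>
> **Inputs:** $s,\epsilon$.
>
> **Parameters:** $\delta=\min(\epsilon/3,\,1/(20s^2))$ and $q=\lceil4(s+1)/\delta\rceil$.
>
> 1. Choose $x_1,\dots,x_q,y_1,\dots,y_q\in G$ at random.
> 2. Query the matrix $(f(x_i+y_j))_{i,j\le q}$.
> 3. Accept if and only if its rank over $\mathbb R$ is at most $s$.

**Theorem 4.1.** *Over every finite abelian group, **Test-Rank** is an $\epsilon$-tester for $s$-sparsity with one-sided error and confidence $3/4$. It makes $O(s^6+s^2/\epsilon^2)$ nonadaptive queries.*

There are $q^2$ queries, all chosen in advance. The next two lemmas give completeness and soundness.

**Lemma 4.2.** *An $s$-sparse function is always accepted.*

*Proof.* The queried matrix is a submatrix of $M_f$, possibly with repeated rows and columns. Apply Fact 2.1. □

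For soundness, suppose that $A=(f(a_i+b_j))_{i,j\le r}$ is nonsingular and $r\le s$. Then
$$R_A(x,y)=\sum_{i,j}f(x+b_j)\,(A^{-1})_{ji}\,f(a_i+y)$$
is an $s$-term formula for $f$. By the Schur complement formula, bordering $A$ with row $x$ and column $y$ of $M_f$ gives a matrix of determinant
$$\det(A)\cdot\big(f(x+y)-R_A(x,y)\big).\tag{4.1}$$
Thus the bordered matrix is nonsingular exactly when $(x,y)$ is an error of $R_A$. For $r=0$ we take $\det(A)=1$ and $R_A=0$.

**Lemma 4.3.** *If $f$ is $\epsilon$-far from every $s$-sparse Boolean function, it is rejected with probability at least $3/4$.*

*Proof.* Reveal the pairs $(x_1,y_1),(x_2,y_2),\dots$ one at a time, imagining that the sequence continues forever. Start with the empty matrix $A$, and border it with the current pair whenever the result is nonsingular.

While $A$ has order at most $s$, the formula $R_A$ errs on more than a $\delta$ fraction of pairs, by Theorem 3.2 and $2\delta<\epsilon$. So, whatever the history, the next pair enlarges $A$ with probability more than $\delta$. The expected number of pairs needed to reach order $s+1$ is therefore at most $(s+1)/\delta\le q/4$. By Markov's inequality, the first $q$ pairs suffice with probability at least $3/4$, and in that case the test rejects. □

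This completes the proof of the upper bound in Theorem 1.2.

## 5. Testing with fewer queries

The same structural argument supports a much smaller sample if we also check that the rank has stopped growing.

> **Algorithm Test-Corner-Rank**
>
> **Inputs:** $s,\epsilon$.
>
> **Parameters:** $m=\lceil s\ln(8s)\rceil$ and $t=\lceil200\max(s,\epsilon^{-1/2})\rceil$.
>
> 1. Choose $x_i,y_i\in G$ at random for $i\le m+t$.
> 2. Query the matrix $(f(x_i+y_j))_{i,j\le m+t}$.
> 3. Accept if and only if its rank is at most $s$ and equals the rank of its leading $m\times m$ corner.

**Theorem 5.1.** *Over every finite abelian group, **Test-Corner-Rank** is an $\epsilon$-tester for $s$-sparsity with confidence $3/4$. It makes $O(s^2\log^2(2s)+1/\epsilon)$ nonadaptive queries.*

The number of queries is $(m+t)^2$. We again prove completeness first.

**Lemma 5.2.** *An $s$-sparse function is accepted with probability at least $3/4$.*

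*Proof.* Let $r=\mathrm{spar}(f)$, and draw the first $m$ columns one at a time. Suppose that those drawn so far span a subspace $W$ of codimension $\kappa$ in the column space of $M_f$. Deleting all columns outside $W$ leaves rank $r-\kappa$. By Lemma 2.2(2), at least a $\kappa/r$ fraction of the columns lie outside $W$.

Each draw therefore multiplies the expected codimension by at most $1-1/s$. The $m$ columns fail to span with probability at most $se^{-m/s}\le1/8$, and the same holds for the rows. When both span, the corner has rank $r$ and the test accepts. □

**Lemma 5.3.** *If $f$ is accepted with probability more than $1/4$, then its distance from some $s$-sparse Boolean function is less than $\epsilon$.*

*Proof.* Fix the first $m$ rows and columns so that the conditional acceptance probability exceeds $1/4$. Let $A$ be a largest nonsingular submatrix of the corner; it has order at most $s$. Let $E$ be the set of errors of $R_A$. By (4.1), the random grid $\{(x_i,y_j):i,j>m\}$ misses $E$ whenever the test accepts.

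Consider the functions $\phi:G^2\to[0,1]$ that vanish outside $E$ and have all row and column averages at most $1/t$. Choose one whose mean $\mu$ is largest. Let $P$ and $Q$ be the sets of rows and columns whose average is exactly $1/t$. Each has density at most $t\mu$. Since no value of $\phi$ on $E$ can be increased,
$$\mathbf 1_E(x,y)\le\phi(x,y)+\mathbf 1_P(x)+\mathbf 1_Q(y).\tag{5.1}$$

The sum $Z=\sum_{i,j>m}\phi(x_i,y_j)$ has mean $t^2\mu$. Each term has variance at most $\mu$. Two distinct terms sharing $i$ or $j$ have covariance at most $\mu/t$, and all other pairs are independent. Hence $\mathrm{Var}(Z)\le3t^2\mu$. Since $\Pr[Z=0]>1/4$, Chebyshev's inequality gives $\mu\le12/t^2$. In particular, $P$ and $Q$ have density at most $12/t$.

We now verify (3.1) for $R_A$. Put $d_0(z)=\mathbf E_w[\phi(z-w,w)]$, which has mean $\mu$. By (5.1), we have $d\le d_0+24/t\le d_0+1/(8s)$. Markov's inequality gives
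$$\Pr[d\ge\tfrac12]\le\Pr[d_0\ge\tfrac14]\le4\mu<\min\Big(\epsilon,\frac1{10s^2}\Big)$$
and
$$\Pr[u\ge\tfrac14]\le\Pr_x\Big[\sum_jd_0(x+b_j)\ge\tfrac18\Big]\le8s\mu\le\frac1{5s}.$$
Finally, (5.1) gives $v(y)\le13s/t<1/4$ for $y\notin Q$, so $\Pr[v\ge\frac14]\le12/t\le1/(5s)$. Remark 3.3 finishes the proof. □

## 6. The lower bound

We follow the argument of [GOS+11, Section 7], which builds on [BFNR08]. The only change of substance is that we count sparse functions directly, instead of passing through $\mathbb F_2$-degree.

**Theorem 6.1.** *Let $0<\tau<1/2$, and let $n$ be large enough that $\tau^22^n\ge(n+1)s$. Every $(1/2-\tau)$-tester for $s$-sparsity on $\mathbb F_2^n$, adaptive or not, makes at least $\sqrt s/2$ queries.*

*Proof.* There are at most $2^{ns}$ sets of $s$ characters. The functions in the span of one such set are determined by their values at some $s$ points, so at most $2^s$ of them are Boolean. By Hoeffding's inequality and a union bound, a uniformly random Boolean function is $(1/2-\tau)$-close to an $s$-sparse Boolean function with probability at most
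$$2^{(n+1)s}e^{-2\tau^22^n}\le(2/e^2)^{(n+1)s}<1/12.$$
The tester therefore rejects a uniformly random function with probability at least $7/12$.

Now put $k=\lfloor\log_2s\rfloor$ and $f=g\circ L$. Here $L:\mathbb F_2^n\to\mathbb F_2^k$ is a uniformly random linear map, and $g$ is an independent, uniformly random Boolean function on $\mathbb F_2^k$. This $f$ is always $s$-sparse.

Suppose that the tester makes at most $q<\sqrt s/2$ queries. Fixing its coins gives a decision tree, and we may assume that every path queries exactly $q$ distinct points. A uniformly random function reaches each leaf with probability $2^{-q}$. The map $L$ is injective on the points of a given path with probability at least
$$1-\binom q2 2^{-k}\ge1-q^2/s>3/4,$$
and in that case the values of $f$ at those points are independent and uniform. So $f$ reaches each leaf with probability at least $\frac34\cdot2^{-q}$.

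Summing over rejecting leaves and averaging over the coins, the tester rejects $f$ with probability at least $\frac34\cdot\frac7{12}>\frac13$. This contradicts completeness. □

Taking $\tau=0.01$ completes the proof of Theorem 1.2.
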